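# The Price of Sharing in β-CROWN: Hardness and Exponential Branching from Shared Bound Parameters

Claude

*Autonomous unpublished manuscript*

## Abstract

The β-CROWN verifier jointly optimizes the slopes and split multipliers that determine its intermediate layer bounds. To keep this problem small, it lets all neurons of a layer share one parameter vector. We determine the worst-case cost of this choice. Without sharing, the optimal bound is computable in polynomial time at every fixed depth. With sharing, deciding whether a certificate exists is complete for the existential theory of the reals (∃ℝ), already with two hidden layers. This holds for shared slopes alone and for shared multipliers alone, and certificates can require slopes of arbitrarily large algebraic degree. Branching does not remove the cost. On an explicit network of width $3n$, the smallest branch-and-bound proof with $k$ vectors per layer has exactly $2^{n-k}$ leaves, for every $1\le k\le n$. Finally, for three hidden layers of width at most $d$, it is NP-hard to distinguish networks that one vector per layer verifies without branching from networks that need $2^{d^{1-\varepsilon}}$ leaves even with $d^{1-\varepsilon}$ vectors per layer. The unshared method verifies every instance that we construct without further branching.

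## 1 Introduction

Bound propagation verifiers prove that a ReLU network is nonnegative on an input box by replacing each activation with a linear bound [2, 4]. The β-CROWN method of Wang et al. [1] optimizes two kinds of parameters in this process. Slopes $\alpha$ select the lower bounds of the ReLUs, and multipliers $\beta$ enforce the neuron splits made by branch and bound (BaB). The same procedure computes the interval of every hidden neuron, and these intervals determine the relaxations of later layers.

In principle each interval endpoint has its own parameters, giving $O(L^2d^2)$ variables for depth $L$ and width $d$. Wang et al. reduce this to $O(L^2d)$ by sharing parameters among the neurons of a layer [1, Section 3.3]. Sharing within layers or channels is still supported in current large-scale verifiers [7].

Sharing can lose tightness. For $x\in[-1,1]$, the functions $-\mathrm{ReLU}(x)$ and $x-\mathrm{ReLU}(x)$ both have maximum $0$, but a common slope $\alpha$ gives them the upper bounds $\alpha$ and $1-\alpha$. One might still expect the smaller problem to be easier to optimize, and a little branching to recover the loss. We ask whether these expectations are correct, and show that both fail in the worst case.

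Our main result is that the shared problem is ∃ℝ-complete with two hidden layers. It is thus equivalent to deciding whether a system of polynomial equations has a real solution. With one hidden layer, or without sharing at any fixed depth, the problem is in P. Exact verification is only coNP-complete [8, 9]. Unless ∃ℝ = NP, the question whether the shared relaxation succeeds lies outside both NP and coNP.

We then allow $k$ vectors per layer, with neurons grouped optimally, and add BaB with optimal branching. We give a family of networks on which each additional vector exactly halves the smallest proof. We also show that reducing the number of vectors from $d$ to $d^{1-\varepsilon}$ already makes proofs NP-hard to find, even when one vector is promised to suffice without branching.

## 2 Background

### 2.1 Bound propagation with split constraints

A network has rational weights and computes
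$$z^{(i)}=W^{(i)}\hat z^{(i-1)}+b^{(i)},\qquad \hat z^{(i)}=\mathrm{ReLU}(z^{(i)}),\qquad \hat z^{(0)}=x\in\mathcal C=[-1,1]^{d_0}.$$
Its output is the scalar $f=z^{(L)}$, and its width $d$ is the size of its largest hidden layer. A *split set* $\mathcal Z$ imposes $z\ge0$ or $z<0$ on some hidden neurons. The *root* is the empty split set.

Suppose that every neuron before layer $i$ has an interval $[l,u]$. A *parameter vector* for layer $i$ contains a slope $\alpha\in[0,1]$ for each earlier neuron and a multiplier $\beta\ge0$ for each earlier split. A *pass* starts from a target $\pm z^{(i)}_j$ and works backward. At each layer it collects coefficients and replaces each term $w\hat z$ by the first applicable expression in
$$
\begin{cases}
(w-\beta)z&\text{if the neuron is split as }z\ge0,\\
\beta z&\text{if it is split as }z<0,\\
wz&\text{if }l\ge0,\\
0&\text{if }u\le0,\\
w\alpha z&\text{if }w\ge0,\\
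w\,u(z-l)/(u-l)&\text{if }w<0.
\end{cases}\tag{1}
$$
The pass returns the minimum over $\mathcal C$ of the resulting affine function of $x$.

Intervals are computed layer by layer. The *lower pass*, with target $z$, returns $l$. The *upper pass*, with target $-z$, returns $-u$. A final pass with target $f$ returns the bound $g$. As in [1], the subdomain is verified if $g\ge0$. We then call the parameters a *certificate*.

### 2.2 Shared parameters

Parameters are *$k$-shared* if the lower passes of each hidden layer use at most $k$ distinct vectors, and likewise its upper passes. The assignment of vectors to neurons is free, and the final pass has its own vector. Let $G_k(f,\mathcal Z)$ be the supremum of $g$ over $k$-shared parameters. We omit $\mathcal Z$ at the root.

The case $k=1$ is the scheme of [1, Section 3.3]. For $k\ge d$ there is no restriction, and we write $G_\infty$.

### 2.3 The LP relaxation and the unshared optimum

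Let $\Delta(l,u)$ be the convex hull of the graph of ReLU over $[l,u]$. A *relaxed point* of the first $i$ layers consists of $x\in\mathcal C$ and values $(z,\hat z)$ for these layers that satisfy the affine equations and the following conditions.

- Each unsplit neuron has $(z,\hat z)\in\Delta(l,u)$.
- Each split neuron has $\hat z=\mathrm{ReLU}(z)$ and satisfies the non-strict form of its split.

**Lemma 2.1 (passes and relaxed points; cf. [1, Theorem 3.1 and Corollary 3.2.1]).** *Let the intervals before layer $i$ be computed by passes with arbitrary parameters.*

*(a) Every pass for layer $i$ lower bounds its target on the relaxed points of the first $i-1$ layers. In particular, $z^{(i)}$ lies in its computed intervals at all such points.*

*(b) If such a point exists, some parameter vector attains the minimum of the target over these points.*

The following consequence identifies the unshared optimum with the layer-wise LP bound of Salman et al. [5]. It is our baseline, and we do not claim it as new.

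**Proposition 2.2.** *On a nonempty subdomain, $G_\infty$ is obtained by solving an LP for each interval endpoint, layer by layer, and then an LP for $f$. For fixed $L$ this takes polynomial time.*

Appendix A.1 contains short proofs of both statements.

## 3 The Complexity of Optimizing Shared Parameters

We first explain how sharing lets the verifier perform nonlinear arithmetic. We then state the main theorem and two corollaries. The proofs are in Appendix A.

### 3.1 Encoding polynomial equations in intermediate bounds

A shared vector is a list of real variables $\xi$ that every neuron of a layer can read. With suitable first-layer weights, a second-layer neuron receives the interval $[m-r,m+r]$ with $r=R+\varphi(\xi)$. Here $R$ is a large constant and $\varphi$ is an affine function of our choice. The chord of $|z|$ over this interval is
$$H(z)=r+\frac{m(z-m)}{r}.\tag{2}$$
The final pass therefore divides by $R+\varphi(\xi)$. Minimizing over an input in $[-1,1]$ then charges the absolute value of a linear combination of such reciprocals. Linear relations among reciprocals can express squaring, because
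$$\frac12\left(\frac1{R+\xi}+\frac1{R-\xi}\right)=\frac1{R-\xi^2/R}.\tag{3}$$

There are two obstacles. The term $r$ in (2) rewards narrow intervals far more than the reciprocal term penalizes a violated equation. Also, the two ends of an interval come from independent vectors, so the optimizer can move the center $m$.

We resolve both by giving each neuron a companion. Its radius is $2R-r$, which cancels the reward exactly. Its center leaves zero whenever $m$ moves, and this costs more than the move can gain.

**Theorem 3.1 (complexity of sharing).** *Deciding whether $(f,\mathcal Z)$ has a $1$-shared certificate is ∃ℝ-complete. It is ∃ℝ-hard on instances with two hidden layers and $G_\infty(f,\mathcal Z)>0$ in each of the following settings.*

*(a) There are no splits, so the only parameters are slopes.*

*(b) All splits are in the first layer, the slopes are unshared, and only the multipliers are shared.*

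The depth is optimal. With one hidden layer the intervals involve no parameters, so $G_1=G_\infty$ is the value of one LP. Setting (a) is the root optimization, where the experiments of [1] compute their intermediate bounds.

### 3.2 Universality and hardness with a margin

The reduction preserves solution sets, so the set of certificates can be algebraically very complicated.

**Corollary 3.2.** *Let $S\subseteq[0,1]^a$ be a nonempty set defined by a finite conjunction of non-strict polynomial inequalities with integer coefficients. There is a network with two hidden layers whose $1$-shared root certificates project exactly onto $S$ in $a$ designated slopes. In particular, any algebraic number in $[0,1]$ can be forced as a slope in every certificate.*

The reduction also measures how badly the equations are violated. This gives hardness that does not depend on exact arithmetic.

**Corollary 3.3.** *For networks with two hidden layers, it is NP-hard to distinguish $G_1(f)\ge1$ from $G_1(f)\le-1$. This holds when all weights and biases have polynomially bounded numerators and denominators.*

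## 4 Shared Parameters in Branch and Bound

A BaB tree is a binary tree in which each internal node splits one hidden neuron. Let $T_k(f)$ be the least number of leaves in a tree whose leaves all have $k$-shared certificates. This definition allows optimal branching, and it allows all intervals, parameters and groupings to be chosen afresh at each leaf. The proofs for this section are in Appendix B.

### 4.1 An exact trade-off between vectors and leaves

Conflicts over slopes can follow any graph. For a graph on $n$ vertices with adjacency relation $\sim$, put $N=2n+2$. Using inputs $x_v$ and $t_v$, define second-layer neurons
$$z_v=t_v-N\Big(\mathrm{ReLU}(x_v)-x_v+\sum_{w\sim v}\mathrm{ReLU}(x_w)\Big).\tag{4}$$
The maximum of $z_v$ is $1$, while an upper pass at the root gives
$$u_v=1+N\Big(1-\alpha_v+\sum_{w\sim v}\alpha_w\Big).\tag{5}$$
Thus a vector can be accurate only on an independent set. We show that each split exempts at most one vertex from this restriction, whatever the multipliers are.

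**Theorem 4.1 (each vector halves the tree).** *Take the complete graph in (4), and let $f_n=n+1-\sum_v\mathrm{ReLU}(z_v)$. This network has two hidden layers, width $3n$, and $G_\infty(f_n)\ge1$. For every $1\le k\le n$,*
$$T_k(f_n)=2^{\,n-k}.$$

The equality also holds if the intervals are computed once at the root and then frozen.

### 4.2 Hardness of finding proofs with partial sharing

In Theorem 4.1, one loose interval destroys the bound. A third layer can cap the loss caused by each vertex. The bound then counts the accurately bounded vertices, and hardness of approximating independent sets transfers to verification.

**Theorem 4.2 (partial sharing).** *Fix $\varepsilon\in(0,1)$. For networks with three hidden layers, width $d$, and $G_\infty(f)\ge1$, it is NP-hard to distinguish the following cases.*

*(i) $G_1(f)\ge1$, so one vector per layer and side verifies $f$ at the root.*

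*(ii) $T_k(f)\ge2^{d^{1-\varepsilon}}$ for every $k\le d^{1-\varepsilon}$.*

Consequently, unless P = NP, no polynomial-time algorithm finds a BaB proof with $d^{1-\varepsilon}$ vectors for every network satisfying (i). With $d$ vectors, linear programming finds a root certificate. The exponent of $d$ is therefore optimal.

## 5 Related Work

Wong and Kolter [4] and Zhang et al. [2] developed the backward bounds underlying (1), and Salman et al. [5] studied their layer-wise LP limit. Xu et al. [3] optimized slopes shared across all passes within the BaB framework of Bunel et al. [20]. Wang et al. [1] added split multipliers, observed that joint optimization is non-convex, and noted that less sharing gives tighter bounds.

The closest theoretical work is that of Lyu et al. [6]. They distinguished common bounding lines from lines chosen separately for each neuron. They proved that CROWN solves the associated LP when the common lines are fixed, and that optimizing the lines is generally non-convex. Jovanović et al. [19] studied the continuity and sensitivity of relaxations as functions of the weights. We know of no earlier hardness result for optimizing shared slopes or multipliers, or BaB lower bound caused by sharing.

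Training neural networks is ∃ℝ-complete [11, 12], as are some verification problems with uncertain weights [13]. In those problems the network has unknown parameters. Our network is fixed, and the nonlinear arithmetic arises inside the verifier. We reduce from the problem ETR-INV of Abrahamsen, Adamaszek and Miltzow [10]. The ideas of building multiplication from reciprocals and deriving universality from the reduction follow their work.

Proving a tree large by exhibiting a bad relaxed point at every shallow node goes back at least to Jeroslow [17]. Gläser and Pfetsch [18] studied the hardness of finding small trees for integer programs. In our instances the layer-wise LP already succeeds at the root, so all branching is due to the restriction on parameters.

## 6 Conclusion

Sharing parameters changes the joint optimization in β-CROWN from a sequence of LPs into an ∃ℝ-complete problem. It can also turn a root certificate into an exponentially large BaB proof. Grouping neurons does not restore worst-case tractability unless the number of groups is nearly linear in the width.

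**Limitations.** Our networks are worst-case constructions, and the results do not predict the loss on trained networks. The ∃ℝ-hardness concerns the exact test $g\ge0$. With a margin we prove NP-hardness only. The tree bounds concern neuron splits and the passes (1), and do not cover cutting planes or arbitrary input splits. Finally, $k$ counts distinct vectors and not memory. A verifier that optimizes neurons one after another and keeps only their intervals is unshared in our sense.

## A Proofs for the Complexity of Shared Parameters

### A.1 Proofs for the unshared optimum

**Proof of Lemma 2.1.** At a relaxed point, each expression in (1) is at most the term it replaces. This proves (a).

By (a) and induction, the constraints $l\le z\le u$ follow from those of earlier layers. Apart from equations, the relaxed points are therefore described by the input box, the split inequalities, and three facets for each unsplit neuron with $l<0<u$. Take an optimal dual solution of this LP, and process the layers from last to first.

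If a neuron has positive multipliers on both its chord and a lower facet, cancel $\hat z$ between them as far as possible. The cancelled part is a nonnegative combination of $z-l\ge0$ and $u-z\ge0$. By (a) and Farkas' lemma, it can be replaced by constraints of earlier layers without lowering the bound.

In the end each such neuron uses either its chord alone or a combination of $\hat z\ge0$ and $\hat z\ge z$. The latter is a multiple of $\hat z\ge\alpha z$ for some $\alpha\in[0,1]$. These slopes and the multipliers of the split inequalities define a pass attaining the LP value. ∎

**Proof of Proposition 2.2.** By Lemma 2.1(b), unshared passes can produce the LP intervals. By Lemma 2.1(a) and induction over layers, these are contained in the intervals produced by any other parameters. Smaller intervals give fewer relaxed points, so the final LP value is $G_\infty$. Each layer increases the bit size of the data at most polynomially, and there are constantly many layers. ∎

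**Carries.** Our networks have no skip connections. To move an affine expression $s$ through a layer, we use $\mathrm{ReLU}(s+B)-B$, call this neuron a *carry*, and continue to write $s$ for the result. In the first layer $B=2$ suffices. In later layers we take $B$ large enough that the computed lower bound of $s+B$ is positive for all slopes. In Appendix A we require this also for all multipliers in $[0,2]$. In each construction, a $B$ polynomial in the network size and the other weights suffices.

### A.2 From polynomial equations to reciprocals

A *basic system* has variables $\xi\in[-1,1]^n$ and equations of two forms:

- *affine equations* $c_0+c^\top\xi=0$, with integer coefficients, $c\ne0$ and $|c_0|\le\|c\|_1$;
- *square equations* $\xi_a=\xi_b^2$.

A product $\xi_a\xi_b$ can be assigned to a new variable $\xi_c$ by
$$2s=\xi_a+\xi_b,\quad 2s'=\xi_a-\xi_b,\quad w=s^2,\quad w'=(s')^2,\quad \xi_c=w-w'.\tag{6}$$
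All the new variables lie in $[-1,1]$.

**Lemma A.1.** *Solvability of basic systems is ∃ℝ-hard, even when $|c_0|+\|c\|_1$ is bounded by a constant.*

*Proof.* ETR-INV asks whether equations of the forms $X=1$, $X+Y=Z$ and $XY=1$ have a common solution with all variables in $[1/2,2]$. It is ∃ℝ-complete [10, Theorem 7]. Substitute $X=2\xi$ for each variable. Enforce its range by $8\xi=5+3\sigma$ with a new variable $\sigma\in[-1,1]$, and use (6) for products. ∎

Fix a basic system with at least one equation. Let $R$ be the maximum of $3n+9$ and all the values $|c_0|+\|c\|_1$. To each equation $e$ we associate *terms* $(\kappa_j,\varphi_j)$, indexed by $j\in J_e$.

- An affine equation has the single term $\big(1,\,(c_0+c^\top\xi)/R\big)$.
- A square equation has the three terms $(\tfrac12,\xi_b)$, $(\tfrac12,-\xi_b)$ and $(-1,-\xi_a/R)$.

Let $J$ be the total number of terms, and let $e(j)$ be the equation of term $j$. Write $\varphi_j(\xi)=\lambda_{j0}+\lambda_j^\top\xi$. All its coefficients lie in $\Lambda=R^{-1}\mathbb Z\cap[-1,1]$, and
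$$|\lambda_{j0}|+\|\lambda_j\|_1\le1,\qquad |\lambda_{j0}|\le\|\lambda_j\|_1,\qquad\lambda_j\ne0.\tag{7}$$

Define the residual
$$E_e(\xi)=\sum_{j\in J_e}\kappa_j\left(\frac1{R+\varphi_j(\xi)}-\frac1R\right).$$
For affine and square equations respectively, using (3) for the latter, it equals
$$-\frac{c_0+c^\top\xi}{R^2(R+\varphi_j(\xi))}\qquad\text{and}\qquad\frac{R(\xi_b^2-\xi_a)}{(R^2-\xi_b^2)(R^2-\xi_a)}.$$
Hence $E_e(\xi)=0$ exactly when equation $e$ holds. If its two sides differ by $\tau\ge0$, then
$$|E_e(\xi)|\ge\frac{\tau}{2R^3}.\tag{8}$$

### A.3 Representing a variable by slopes or by multipliers

Each variable gets a first-layer *block* on its own inputs. Every input $x$ of a block has a carry and an unsplit neuron $\mathrm{ReLU}(x)$ with output $\hat x$. Put $p_x=2\hat x-x$. In the network $p_x=|x|$, and at relaxed points $p_x\ge|x|$.

For each $\lambda\in\Lambda$, the block provides an affine function $q_\lambda$ of its outputs. Each second-layer neuron other than a carry will contain exactly one such function from each block, possibly with $\lambda=0$. Since blocks have disjoint inputs, their contributions to a pass add. These contributions include the multiplier terms.

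**Lemma A.2.** *There is a block without splits, and there is a block whose contributions involve no slopes, each with the following properties for some function $\omega:\Lambda\to[0,3]$.*

*(a) At every relaxed point, $|q_\lambda|\le2\sum_xp_x$, where $x$ ranges over the inputs of the block.*

*(b) There is a class of* regular *pairs of lower and upper vectors, with multipliers in $[0,2]$. Each regular pair determines $\xi,\xi'\in[-1,1]$ such that, for every $\lambda$, the block contributes*
$$-\omega(\lambda)-\lambda\xi\ \text{ to }l\qquad\text{and}\qquad\omega(\lambda)+\lambda\xi'\ \text{ to }u.$$
*Every pair $(\xi,\xi')$ occurs.*

*(c) Any pair of vectors can be replaced by a regular pair whose contributions are at least as tight for all $\lambda$.*

*Proof.* **Slope block.** Use two inputs $x,x'$, and let
$$q_\lambda=|\lambda|(p_x-p_{x'})+\lambda(x-x').$$
Property (a) is immediate. The lower pass uses $p_x\ge\xi x$, where $\xi=2\alpha-1$ and $\alpha$ is the slope of $\mathrm{ReLU}(x)$. It also uses the chord $p_{x'}\le1$. Its contribution is
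$$-\big||\lambda|\xi+\lambda\big|-2|\lambda|=-3|\lambda|-\lambda\xi.$$
Negating $q_\lambda$ exchanges $x$ and $x'$. The contribution to $u$ is thus $3|\lambda|+\lambda\xi'$, where $\xi'$ comes from the slope of $\mathrm{ReLU}(x')$ in the upper vector. Take $\omega(\lambda)=3|\lambda|$, and call every pair regular.

**Multiplier block.** Use inputs $x_1,\dots,x_{2R}$ and $x'_1,\dots,x'_{2R}$. Add two first-layer neurons with zero outgoing weights, split as
$$\frac1{2R}\sum_ax_a\ge0\qquad\text{and}\qquad\frac1{2R}\sum_ax'_a\ge0.$$
Let
$$q_\lambda=\frac1R\sum_{a=1}^{R(1+\lambda)}(x_a-x'_a).$$
Again (a) is immediate. If the lower vector assigns multipliers $\beta$ and $\gamma$ to the two splits, the contribution to $l$ is
$$-\frac{1+\lambda}{2}\,|2-\beta|-\frac{1-\lambda}{2}\,\beta-(1+\lambda)-\gamma.$$
Replacing $(\beta,\gamma)$ by $(\min\{\beta,2\},0)$ does not decrease this for any $\lambda$. After the replacement, with $\xi=1-\beta$, it equals $-(2+\lambda)-\lambda\xi$. The upper pass is symmetric, with the two splits exchanged. Take $\omega(\lambda)=2+\lambda$, and call a pair regular if these replacements leave it unchanged. ∎

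### A.4 The network and its optimal bound

Take $n$ blocks of one kind, and write $q_{i,\lambda}$ for the functions of block $i$. Add an input $x_0$ with its own $p_{x_0}$. Let $X$ consist of $x_0$ and all block inputs, and put $\Pi=\sum_{x\in X}p_x$. Add a carried input $y_e$ for each equation and a carried input $\tilde y_j$ for each term.

For each term $j$, the second layer has a neuron and its companion:
$$z_j=1+\kappa_jy_{e(j)}+\rho_jx_0+\sum_{i=1}^nq_{i,\lambda_{ji}},\qquad \tilde z_j=8\tilde y_j+\tilde\rho_jx_0+\sum_{i=1}^nq_{i,-\lambda_{ji}},$$
where
$$\rho_j=R+\lambda_{j0}-|\kappa_j|-\sum_i\omega(\lambda_{ji}),\qquad\tilde\rho_j=R-\lambda_{j0}-8-\sum_i\omega(-\lambda_{ji}).$$
Both $\rho_j$ and $\tilde\rho_j$ lie in $[0,R+1]$, since $R\ge3n+9$. With $M=2J(R+1)$, the output is
$$f=M\Pi+\sum_j\Big(2R+\frac{\kappa_jy_{e(j)}}R-|z_j|-|\tilde z_j|\Big).\tag{9}$$
We implement $|z|$ as $2\,\mathrm{ReLU}(z)-z$, and send everything that is affine in the first-layer outputs through one carry. The network has two hidden layers. Let $\mathcal Z$ consist of the splits of the blocks, if any.

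**Lemma A.3.** *Suppose that the carry has a positive lower bound, and that the intervals of all $z_j$ and $\tilde z_j$ contain $0$ in their interior. Let $H_j$ and $\tilde H_j$ be their chords (2). Then the best final pass returns the minimum, over $y$ and $\tilde y$ with entries in $[-1,1]$, of*
$$F(y,\tilde y)=\sum_j\Big(2R+\frac{\kappa_jy_{e(j)}}R-H_j\big(1+\kappa_jy_{e(j)}\big)-\tilde H_j(8\tilde y_j)\Big).$$

*Proof.* Consider a relaxed point. The value $2\hat z_j-z_j$ is at most $H_j(z_j)$, and likewise for the companion. By Lemma A.2(a),
$$|z_j-1-\kappa_jy_{e(j)}|\le(R+1)\Pi,\qquad|\tilde z_j-8\tilde y_j|\le(R+1)\Pi.$$
The $2J$ chords are $1$-Lipschitz, so
$$f\ge F(y,\tilde y)+M\Pi-2J(R+1)\Pi=F(y,\tilde y).$$

For any $y,\tilde y$, equality holds at the following point. Set all inputs in $X$ to zero, evaluate the first layer exactly, and put each $z_j$ and $\tilde z_j$ on its chord. This point satisfies the splits, and it is a relaxed point by Lemma 2.1(a). Now apply Lemma 2.1(b). ∎

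**Lemma A.4.** *Let a shared regular pair determine $\xi,\xi'\in[-1,1]^n$. Put $\bar\xi=(\xi+\xi')/2$ and $\delta_j=(\varphi_j(\xi')-\varphi_j(\xi))/2$. The best final pass returns at most*
$$-\sum_e|E_e(\bar\xi)|-\frac1R\sum_j|\delta_j|,\tag{10}$$
*with equality if $\xi=\xi'$.*

*Proof.* By Lemma A.2(b), the intervals of $z_j$ and $\tilde z_j$ are
$$[\,1-R-\varphi_j(\xi),\ 1+R+\varphi_j(\xi')\,]\qquad\text{and}\qquad[\,-R+\varphi_j(\xi),\ R-\varphi_j(\xi')\,].$$
Their centers are $1+\delta_j$ and $-\delta_j$. Their radii are $r_j=R+\varphi_j(\bar\xi)$ and $\tilde r_j=2R-r_j$. By (7), $|\delta_j|\le1$ and both radii lie in $[R-1,R+1]$. So Lemma A.3 applies.

Dropping indices, formula (2) gives
$$H(1+\kappa y)=r+\frac{\kappa y}r+\frac{\delta(\kappa y-1-\delta)}r,\qquad\max_{|\tilde y|\le1}\tilde H(8\tilde y)=\tilde r+\frac{|\delta|(8-|\delta|)}{\tilde r}.$$
The radii cancel the constant $2R$, and we obtain
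$$\min_{\tilde y}F(y,\tilde y)=-\sum_ey_eE_e(\bar\xi)-\sum_j\eta_j,$$
where
$$\eta_j=\frac{|\delta_j|(8-|\delta_j|)}{\tilde r_j}+\frac{\delta_j(\kappa_jy_{e(j)}-1-\delta_j)}{r_j}\ \ge\ |\delta_j|\Big(\frac7{R+1}-\frac3{R-1}\Big)\ \ge\ \frac{|\delta_j|}R.$$
The last step uses $R\ge12$. Choosing $y_e=\operatorname{sign}E_e(\bar\xi)$ proves (10). If $\xi=\xi'$, all $\eta_j$ vanish and this choice of $y$ is optimal. ∎

### A.5 Proofs of the main theorem and its corollaries

**Proof of Theorem 3.1.** *Membership.* The bound $g$ is computed from the parameters by polynomially many arithmetic operations and sign tests. Division occurs only when $l<0<u$. Introducing one real variable for each intermediate value expresses the existence of a certificate as an existential sentence of polynomial size.

*Hardness.* Apply the construction to a system from Lemma A.1. Use slope blocks for (a) and multiplier blocks for (b). Since $R=O(n)$, this takes polynomial time. In (b), slopes do not affect the intervals of $z_j$ or $\tilde z_j$, so it is irrelevant whether they are shared.

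Making the parameters regular can only shrink the intervals of $z_j$ and $\tilde z_j$, and it makes the carry exact. By Lemma 2.1 it does not lower the best final bound. Lemma A.4 therefore gives
$$G_1(f,\mathcal Z)=-\min_{\xi\in[-1,1]^n}\sum_e|E_e(\xi)|,\tag{11}$$
and the supremum is attained. A certificate exists exactly when the system is solvable.

*The unshared bound.* Without sharing, let $z_j$ use $\xi=\xi'=-\operatorname{sign}\lambda_j$, and let $\tilde z_j$ use $\xi=\xi'=\operatorname{sign}\lambda_j$. The centers are then $1$ and $0$, and the radii are
$$r_j=R+\lambda_{j0}-\|\lambda_j\|_1,\qquad\tilde r_j=R-\lambda_{j0}-\|\lambda_j\|_1.$$
By (7), the $j$-th summand of $F$ is
$$2\|\lambda_j\|_1-\kappa_jy_{e(j)}\Big(\frac1{r_j}-\frac1R\Big)\ \ge\ 2\|\lambda_j\|_1\Big(1-\frac1{R(R-1)}\Big)>0.$$
Lemma A.3 gives $G_\infty(f,\mathcal Z)>0$. ∎

In a slope block, the lower and upper passes read different slopes. Part (a) therefore also holds if the two sides must use the same vector.

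**Proof of Corollary 3.2.** Substitute $s_i=(1+\xi_i)/2$ in the inequalities defining $S$, and clear denominators. Introduce variables for all monomials using (6). Replace each nontrivial inequality $P\ge0$ by $P=K(1+\sigma)$, where $K$ is the sum of the absolute coefficients of $P$ and $\sigma\in[-1,1]$ is new. Since $S$ is nonempty, all affine equations satisfy $|c_0|\le\|c\|_1$. Finally, for each variable introduced so far, add a new variable equal to its square.

The solutions of this basic system project onto $2S-1$. Every variable occurs in a square equation, so it has a term $\varphi_j$ that is a nonzero multiple of it.

Use slope blocks. By (10), a certificate has $\delta_j=0$ for all $j$. Hence $\xi=\xi'$, and this vector solves the system. Conversely, every solution yields a certificate by Lemma A.4. The designated slopes are $(1+\xi_i)/2$ for $i\le a$.

For the last claim, describe an algebraic number by its minimal polynomial and a closed isolating interval with rational endpoints. ∎

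**Proof of Corollary 3.3.** Given triples of Boolean variables, it is NP-hard to decide whether some assignment makes exactly one variable in each triple true [16]. Use the equation $\xi_0=1$, the equation $\xi_0=\xi_i^2$ for each Boolean variable, and $\xi_a+\xi_b+\xi_c=-1$ for each triple. A valid assignment gives a solution, so $G_1=0$ by (11).

Conversely, suppose that all equations hold within $1/4$. Then $\xi_i^2\ge1/2$, so each $\xi_i$ is within $0.3$ of its sign. The signs in a triple sum to an odd integer within $1.15$ of $-1$, and hence to $-1$. The signs thus form a valid assignment.

If there is no valid assignment, (8) and (11) therefore give $G_1\le-1/(8R^3)$. The network $16R^3f+1$, built from slope blocks, has the required properties. ∎

## B Proofs for Branch and Bound

### B.1 Most untouched vertices have loose intervals

Let $\iota$ be the independence number of the graph. The first layer for (4) consists of the neurons $\mathrm{ReLU}(x_v)$ and carries for the inputs. In both networks below, every hidden neuron is either a carry or belongs to one vertex. At the zero input, all carries have positive pre-activation and all other hidden neurons have pre-activation zero.

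Call a split set *admissible* if it splits carries only as $z\ge0$. Its *depth* $D$ is the number of split neurons that are not carries. A vertex is *untouched* if none of its neurons is split. An untouched vertex is *loose* if the interval of $z_v$ contains $[-N-1,N+1]$. For a loose vertex,
$$\big(0,\tfrac{N+1}2\big)\in\Delta(l_v,u_v).\tag{12}$$

**Lemma B.1.** *For any admissible split set of depth $D$ and any $k$-shared parameters, at least $n-D-k\iota$ vertices are loose.*

*Proof.* Let $U$ be the set of untouched vertices, so $|U|\ge n-D$. Fix $v\in U$. The input with $x_v=t_v=-1$ and all other coordinates zero gives a relaxed point of the first layer. By Lemma 2.1(a), $l_v\le-N-1$.

Now consider the affine function produced by the pass for $-z_v$. Evaluate it at $x_v=t_v=1$, with $x_w=-1$ for neighbors $w\in U$ and all other inputs zero. The terms from $\mathrm{ReLU}(x_w)$ with $w\notin U$ vanish, including their multiplier terms. The multiplier terms of split carries are nonpositive. Hence
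$$u_v\ge1+Na_v,\qquad a_v=1-\alpha_v+\sum_{w\in U,\ w\sim v}\alpha_w,\tag{13}$$
where $\alpha$ comes from the upper vector assigned to $v$.

If adjacent vertices $v,w\in U$ use the same upper vector, then
$$a_v+a_w\ge(1-\alpha_v+\alpha_w)+(1-\alpha_w+\alpha_v)=2,$$
so one of them is loose. For each of the $k$ vectors, the vertices of $U$ that use it and are not loose thus form an independent set. ∎

**Lemma B.2.** *If no admissible split set of depth less than $D_0$ has a $k$-shared certificate, then $T_k(f)\ge2^{D_0}$.*

*Proof.* Take a tree with certified leaves. Replace each node that splits a carry by the subtree of its child $z\ge0$. What remains is a full binary tree with admissible leaves, all at depth at least $D_0$. ∎

### B.2 Proof of the exact trade-off

**Proof of Theorem 4.1.** *Lower bound.* Here $\iota=1$. For an admissible split set of depth less than $n-k$, Lemma B.1 gives a loose vertex $v$. Evaluate the network exactly at the zero input, and then raise $\hat z_v$ to $(N+1)/2=n+3/2$. By (12) and Lemma 2.1(a), this is a relaxed point. Its output is $-1/2$, so $g<0$. Lemma B.2 gives $T_k(f_n)\ge2^{n-k}$.

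*Upper bound.* Choose $n-k$ of the neurons $z_v$, and split them in all $2^{n-k}$ ways. For each of the other $k$ vertices $v$, use an upper vector with $\alpha_v=1$ and all other slopes zero. By (5), $u_v=1$. The split neurons use any of these vectors, and all lower passes use one arbitrary vector.

Every relaxed point has $z_v\le t_v\le1$. Thus $\hat z_v\le1$ for the split neurons. The other neurons satisfy $\hat z_v\le u_v=1$. Hence $f_n\ge1$ at all relaxed points of every leaf. The zero input supplies such a point, so Lemma 2.1(b) gives $g\ge1$. Taking $k=n$ also proves $G_\infty(f_n)\ge1$. ∎

### B.3 Proof for partial sharing

We use the following theorem of Håstad [14], in the derandomized form due to Zuckerman [15]. For every $\gamma\in(0,1/2)$, it is NP-hard to distinguish $n$-vertex graphs with $\iota\ge n^{1-\gamma}$ from those with $\iota\le n^\gamma$.

**Proof of Theorem 4.2.** Decreasing $\varepsilon$ strengthens the statement, so we may assume that it is rational. Put $\gamma=\varepsilon/3$ and $K=\lceil n^{1-\gamma}\rceil$. Extend (4) by carried inputs $y_v$, third-layer neurons $h_v$, and an output:
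$$h_v=y_v-\mathrm{ReLU}(z_v),\qquad f=2n+1-\frac{2K}3+\sum_v\big(y_v-\mathrm{ReLU}(h_v)\big).$$
The width is $d=4n$.

*Large independent set.* Let $I$ be independent with $|I|\ge K$. In the upper passes of the second layer, give $\mathrm{ReLU}(x_v)$ slope $1$ for $v\in I$ and slope $0$ otherwise. By (5), $u_v\ge1$ for all $v$, with equality on $I$.

Use the same first-layer slopes in the lower passes of the third layer. The chord of $\mathrm{ReLU}(z_v)$ is increasing and takes the value $u_v$ at $u_v$. The lower bound of $h_v$ is therefore $-1-u_v$. In the upper passes of the third layer, give every $\mathrm{ReLU}(z_v)$ slope zero. The upper bound of $h_v$ is then $1$.

At every relaxed point $h_v\le y_v$, and so
$$y_v-\hat h_v\ \ge\ y_v-\frac{y_v+1+u_v}{2+u_v}\ \ge\ -2+\frac2{2+u_v}.$$
Summing and applying Lemma 2.1(b) gives
$$G_1(f)\ge1+\tfrac23(|I|-K)\ge1.$$

For an arbitrary graph, unshared passes can use the independent set $\{v\}$ for the neurons of each vertex $v$. The same calculation gives $G_\infty(f)\ge1+\frac23(n-K)\ge1$.

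*Small independence number.* Suppose that $\iota\le n^\gamma$. Fix an admissible split set of depth $D$ and any $k$-shared parameters. Let $V'$ be the set of loose vertices, and put $A=1+(N+1)/2=n+5/2$.

For $v\in V'$, consider two relaxed points of the first two layers, both with $x=t=0$. The first has $y_v=1$ and $\hat z_v=0$. The second has $y_v=-1$ and $\hat z_v=(N+1)/2$, as allowed by (12). By Lemma 2.1(a), the interval of $h_v$ contains $[-A,1]$.

Now take $x=t=0$, with $y_v=-1$ on $V'$ and $y_v=0$ elsewhere. Evaluate all hidden neurons exactly, and then set
$$\hat h_v=\frac{A-1}{A+1}\qquad(v\in V').$$
The point $(-1,\hat h_v)$ lies on the chord of $\Delta(-A,1)$. Every split neuron other than a carry has pre-activation zero. This is therefore a relaxed point, and Lemmas 2.1(a) and B.1 give
$$g\ \le\ 2n+1-\frac{2K}3-2|V'|+\frac{2|V'|}{A+1}\ <\ 3-\frac{2K}3+2(D+k\iota).$$

If $D,k\le d^{1-\varepsilon}$, then $D+k\iota=O(n^{1-2\varepsilon/3})$, whereas $K\ge n^{1-\varepsilon/3}$. So $g<0$ once $n$ exceeds a constant depending on $\varepsilon$. Graphs below this size can be decided directly. Lemma B.2 gives $T_k(f)\ge2^{d^{1-\varepsilon}}$. ∎

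### B.4 Frozen intervals and infeasible subdomains

**Frozen intervals.** Suppose that the intervals are computed at the root and then frozen. Every relaxed point of a subdomain is a relaxed point of the root, so Lemma 2.1 still holds. Lemma B.1 gives at least $n-k\iota$ loose vertices at the root, and $D$ splits touch at most $D$ of them. Both lower bounds follow as before. The upper bound in Theorem 4.1 uses only root intervals.

**Infeasible subdomains.** The lower bounds do not rely on a failure to detect empty subdomains. In both networks, any sign pattern on the non-carry neurons holds strictly at some input. Take $x_v$ sufficiently small with the required sign, $t_v=\pm1/2$ with the sign required of $z_v$, and $y_v=\pm3/4$ with the sign required of $h_v$. Every admissible subdomain thus has nonempty interior. The same bounds therefore hold if an oracle discards all empty subdomains.
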